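\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Flux}{Flux}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[An SMP for global optimality]{A stochastic maximum principle for global optimality in non-convex control of Markov chains of mean-field type}
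\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 60J27, 49N80, 49K45}
\keywords{Mean-field control, nonlinear Markov chain, backward SDE, stochastic maximum principle, global optimality, spatial coupling}

\begin{abstract}
We study controlled Markov chains whose intensities and costs depend on finitely many moments of the law. We assume that the coefficients are continuously differentiable in these moments and suitably bounded, and that the Hamiltonian has a continuous maximizer. We prove that a control satisfying the stochastic maximum principle is globally optimal if no bounded solution of an associated equation on the half-line has positive flux at the boundary. This requires neither convexity in the mean field nor a short horizon. For attractive problems, whose response map preserves order and obeys an a priori bound, the condition is also necessary. Two monotone iterations then decide it and determine the optimality gap within a factor of two. Examples include a variance cost, a multi-group epidemic and a Schl\"ogl-type model.
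\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We look for conditions, in the form of a stochastic maximum principle (SMP), under which a control $\bar u$ is a global minimizer of
\begin{equation}\label{J}
J(u):=E^u\Big[\int_0^T f(t,x,m^u(t),u(t))\,dt+h(x(T),m^u(T))\Big].
\end{equation}
Here $m^u(t):=E^u[\kappa(x(t))]\in\R^k$, and under $P^u$ the process $x$ jumps on a countable set with intensities $\lambda_{ij}(t,x,m^u(t),u(t))$.

Control problems for such chains were formulated by Choutri, Djehiche and Tembine \cite{CDT}. Choutri and Tembine \cite{CT} took the density of $P^u$ as the state and derived an adjoint backward stochastic differential equation (BSDE). Call a control an \emph{extremal} if it maximizes the corresponding Hamiltonian. Their main result \cite[Theorem 3.3]{CT} says that an extremal is optimal under a joint concavity assumption. They point out that this assumption is seldom met. In fact it forces the coefficients to be independent of both the control and the mean field (Remark \ref{rem-CT}). It cannot simply be dropped, since an extremal need not be optimal (Example 2).

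Convexity is also the hypothesis in the sufficient maximum principles of \cite{ABC} and, for systems with jumps, of \cite{LLP}. For diffusions in weak formulation, Carmona, Tangpi and Zhang \cite{CTZ} prove sufficiency under convexity and suggest relaxing it as a direction for research. Xiong and Yang \cite{XY} obtain necessary conditions for law-dependent counting intensities. Without convexity one can use the value function on the space of laws \cite{BF,Cec}, which must first be found, or prove that the extremal is unique. In submodular mean-field games, iterating the best response gives the least and the greatest equilibrium \cite{DFFN}. For a control problem, such an iteration only encloses the extremals and does not say which of them is optimal.

We replace concavity by a condition built from the SMP itself. If one freezes a flow of means $m$ and a flow $\pi$ of prices for $\kappa(x(t))$, one obtains a standard control problem. Its solution returns a new pair $\Gamma(m,\pi)$, and each extremal $\bar u$ gives a fixed point $\bar\theta$ of $\Gamma$. We introduce an auxiliary variable $s\ge0$ and call \emph{profile} any bounded solution $\theta(s)=(m(s),\pi(s))$ of
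\[
\theta-\theta''=\Gamma(\theta),\qquad \theta(0)=\bar\theta .
\]
Its \emph{flux} is $\la m'(0),\pi'(0)\ra$. The usual SMP only says that the constant $\bar\theta$ is a profile.

Our standing assumptions, (A1)--(A3) below, are that the intensities are a bounded perturbation of reference intensities, that $\kappa$ and the costs are dominated in $L^2$, that the coefficients are $C^1$ in the mean field with the same bounds, and that the Hamiltonian has a continuous maximizer. Under these assumptions we prove the following.
\begin{itemize}
\item Every extremal $\bar u$ has a profile whose flux is at least $J(\bar u)-\inf J$. Hence $\bar u$ is optimal if no profile has positive flux (Theorem \ref{sufficient}). This contains \cite[Theorem 3.3]{CT} and the known case of separated convex mean-field costs with law-independent intensities. It also gives an equal-area test which is weaker than contractivity of $\Gamma$ (Corollary \ref{tests}).
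\item Suppose in addition that the problem is \emph{attractive}: $\Gamma$ preserves order on an invariant order interval which provides an a priori bound. Then the flux condition is necessary as well (Theorem \ref{exact}). Two monotone iterations produce the greatest and the least profile, and their fluxes $K^\pm$ satisfy
\[
\max(K^+,K^-)\le J(\bar u)-\inf J\le K^++K^-.
\]
\end{itemize}
The second result covers models with mean-field intensities, arbitrary horizon, arbitrary interaction strength and many extremals. We do not claim that the flux condition is necessary for general problems.

The main idea is to place a population at every $s\ge0$, to let each one feel a local average of the mean fields, and to pin the population at $s=0$ to $\bar u$. If a better control exists, it pays to switch to it away from the boundary, because the interface has a bounded cost while the gain grows with the length. The first order conditions of this larger problem give the profile equation, and the gain per unit length appears as the flux.

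This mechanism has precedents outside control theory. Hofbauer and Sorger \cite{HS} used a discounted control problem to show that the global maximizer of the potential of a finite symmetric game is the state that is absorbing and globally accessible under perfect foresight dynamics with small discount rate. Monotone methods for these dynamics are in \cite{OTH}. In coding theory the effect is known as threshold saturation by spatial coupling \cite{KRU}. The closest result there is that of Yedla, Jian, Nguyen and Pfister \cite{YJNP} on monotone finite-dimensional recursions with a potential. The equal-area condition is familiar from semilinear elliptic equations \cite{CS}. In our problem the potential is an infinite-dimensional saddle function, because the mean field enters the dynamics. What is new is the resulting optimality condition, the lower bound on the flux without any monotonicity, and the two-sided estimate of the gap.

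Section 2 collects the stochastic calculus and two analytic tools. Section 3 proves first the sufficient and then the necessary conditions. Section 4 treats three examples.

\section{Preliminaries}

Let $I$ be a countable set, $\Omega$ the space of c\`adl\`ag paths from $[0,T]$ to $I$, and $x$ the coordinate process. Put $I_i(t):=\mathbf 1_{\{x(t)=i\}}$, and let $N_{ij}(t)$ count the jumps from $i$ to $j$ up to time $t$. Fix a non-explosive $Q$-matrix $G=(g_{ij})$, with $g_{ij}\ge0$ for $i\ne j$ and $-g_{ii}=\sum_{j\ne i}g_{ij}<\infty$. Let $P$ be the law of this chain with initial distribution $\xi$, and $(\mathcal F_t)$ its completed natural filtration. We write
\[
M_{ij}(t):=N_{ij}(t)-\int_0^tI_i(r^-)g_{ij}\,dr,\qquad
\la z,\tilde z\ra_g:=\sum_{i\ne j}z_{ij}\tilde z_{ij}g_{ij}I_i(t^-),
\]
as well as $\|z\|_g^2:=\la z,z\ra_g$ and $q\,dM:=\sum_{i\ne j}q_{ij}\,dM_{ij}$. We use the separable Hilbert spaces
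\[
\LL:=L^2(\Omega,\mathcal F_T,P),\qquad \HH:=L^2([0,T],\nu;\R^k),\quad \nu:=dt+\delta_T .
\]
Thus an element of $\HH$ has a well-defined value at $T$. Their inner products and norms are written $\la\cdot,\cdot\ra$ and $\|\cdot\|$. The spaces $\HH$ and $\HH^2$ are ordered componentwise, $\nu$-a.e. Monotone order-bounded sequences converge in norm. The constant $C$ may change from line to line.

Every square integrable martingale is its initial value plus an integral $\int q\,dM$; see \cite{Bre}. This yields the following standard result; see \cite{CE}. Let $\zeta\in\LL$, and let $F(t,z)$ be predictable, uniformly Lipschitz in $z$ for $\|\cdot\|_g$, with $E\int_0^T|F(t,0)|^2dt<\infty$. Then
\[
dp=-F(t,q)\,dt+q\,dM,\qquad p(T)=\zeta,
\]
has a unique solution with $p$ adapted, $q$ predictable and $E[\sup_t|p|^2+\int_0^T\|q\|_g^2dt]<\infty$. Solutions of BSDEs are always taken in this class. For two sets of data, It\^o's formula gives
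\begin{equation}\label{bsde-est}
E\int_t^T\|q-\tilde q\|_g^2\,dr\le C\,E\Big[|\zeta-\tilde\zeta|^2+\int_t^T|F(r,\tilde q)-\tilde F(r,\tilde q)|^2dr\Big],
\end{equation}
where $C$ depends only on $T$ and the Lipschitz constant.

\medskip
Primes on functions of $s\in[0,\infty)$ denote derivatives in $s$. Given $\rho\in[0,1]$, let $\gamma\ge1$ solve $\gamma-1/\gamma=\rho$, and for $\rho>0$ let $\mu_\rho(ds):=\rho e^{-\rho s}ds$. For a Hilbert space valued function $\phi$, set
\[
(\Rr_\rho\phi)(s):=\int_0^se^{-(s-r)/\gamma}\int_0^\infty e^{-\gamma\tau}\phi(r+\tau)\,d\tau\,dr,\qquad \Rr:=\Rr_0 .
\]
We need three elementary facts.
\begin{itemize}
\item[(R1)] The kernel of $\Rr_\rho$ is nonnegative and has mass $1-e^{-s/\gamma}$. For $\rho>0$, the norm of $\Rr_\rho$ on $L^2(\mu_\rho)$ is at most $1$. Indeed, after conjugation by $e^{-\rho s/2}$ both integrals are convolutions with an exponential of rate $(\gamma+1/\gamma)/2\ge1$.
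\item[(R2)] If $\phi$ is continuous and bounded (resp.\ continuous and in $L^2(\mu_\rho)$), then $w=\Rr_\rho\phi$ is the only bounded (resp.\ $L^2(\mu_\rho)$) solution of $w-w''+\rho w'=\phi$, $w(0)=0$. Moreover,
\[
w'(s)=\int_0^\infty e^{-\gamma\tau}\phi(s+\tau)\,d\tau-w(s)/\gamma .
\]
\item[(R3)] Let $\phi$ be bounded and $w=\Rr\phi$. If $\int_s^{s+1}\|\phi-c\|\to0$ as $s\to\infty$, then $w(s)\to c$ and $w'(s)\to0$. If $\phi$ is nonnegative and nondecreasing, so is $w$, as one sees by replacing $r$ with $s-r$.
\end{itemize}

The last tool is a form of the saddle point reduction; see \cite{Am}.

\begin{lemma}\label{maxmin}
Let $V$ be a Hilbert space. Let $\N\in C^1(V\times V)$ be weakly sequentially continuous in $a$ and convex in $b$, with $\nabla_b\N$ bounded and $\N(a,0)\le C(1+\|a\|_V)$. For every $\e>0$, the function
\[
\A(a,b):=\N(a,b)-\la a,b\ra_V+\tfrac\e2\|b\|_V^2
\]
has a critical point at which its value is $\sup_a\inf_b\A(a,b)$.
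\end{lemma}

\begin{proof}
By strong convexity, $\A(a,\cdot)$ has a unique minimizer $b(a)$, and
\[
\e\|b(\tilde a)-b(a)\|_V\le\|\nabla_b\A(\tilde a,b(a))\|_V.
\]
So $b(\cdot)$ is continuous. The function $\inf_b\A(\cdot,b)$ is weakly sequentially upper semicontinuous. It is at most $\A(a,a/\e)$, which tends to $-\infty$ as $\|a\|_V\to\infty$. Hence it has a maximizer $a$. For $c\in V$, $\tau>0$ and $b_\tau:=b(a+\tau c)$,
\[
\A(a+\tau c,b_\tau)\le\A(a,b(a))\le\A(a,b_\tau).
\]
Dividing the difference of the outer terms by $\tau$ and letting $\tau\to0$ gives $\la\nabla_a\A(a,b(a)),c\ra_V\le0$ for every $c$. Thus $(a,b(a))$ is critical.
\end{proof}

\section{A stochastic maximum principle}

Let $U\subset\R^d$ be a Borel set and $\U$ the set of predictable $U$-valued processes. Let $\kappa:I\to\R^k$. The three moment functions of \cite{CT} are covered by taking them as components of $\kappa$. The intensities are
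\[
\lambda_{ij}(t,x,y,v)=g_{ij}\big(1+\ell_{ij}(t,x,y,v)\big),\qquad \ell_{ij}>-1,\quad (y,v)\in\R^k\times U .
\]
For fixed $(y,v)$, the processes $\ell$ and $f$ are predictable. We suppress the argument $x$ in $\ell$, $f$ and $h$, and define the Hamiltonian
\[
H(t,y,z,v):=\la\ell(t,y,v),z\ra_g-f(t,y,v),\qquad H^*(t,y,z):=\sup_{v\in U}H(t,y,z,v).
\]
We assume the following throughout.
\begin{itemize}
\item[(A1)] With respect to $\|\cdot\|_g$, the function $\ell$ is differentiable in $y$, and $\ell,\ell_y$ are uniformly bounded and continuous in $(y,v)$.
\item[(A2)] The functions $f,h$ are differentiable in $y$, and $f,f_y,h,h_y$ are continuous in $(y,v)$. These four functions and $\kappa(x(t))$ are bounded, for all $(t,y,v)$, by one random variable $\Xi\in\LL$.
\item[(A3)] The function $H(t,y,z,\cdot)$ has a maximizer $\hat u(t,y,z)\in U$ which is predictable for fixed $(y,z)$ and continuous in $(y,z)$, with $z$ measured by $\|\cdot\|_g$.
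\end{itemize}

Define the Hilbert--Schmidt operator $\K:\LL\to\HH$ and its adjoint by
\[
(\K Z)(t):=E[Z\kappa(x(t))],\qquad \K^*\pi=\int_{[0,T]}\pi(t)\cdot\kappa(x(t))\,\nu(dt).
\]
For $m\in\HH$ and $u\in\U$, let $L^{m,u}$ solve $dL=L(t^-)\ell(t,m(t),u(t))\,dM$, $L(0)=1$. By (A1) and Gronwall's lemma, it is a positive martingale with $E|L^{m,u}(T)|^2\le C$, and
\begin{equation}\label{L-est}
E|L^{m,u}(t)-L^{n,v}(t)|^2\le C\,E\int_0^t|L^{m,u}|^2\,\|\ell(r,m,u)-\ell(r,n,v)\|_g^2\,dr .
\end{equation}
For $v=u$ the right side is at most $C\int_0^t|m-n|^2dr$. By Picard iteration, $m\mapsto\K L^{m,u}(T)$ therefore has a unique fixed point $m^u$. We set $L^u:=L^{m^u,u}$ and $dP^u:=L^u(T)\,dP$. By Girsanov's theorem, $x$ has intensities $\lambda_{ij}(t,x,m^u(t),u(t))$ under $P^u$. The cost \eqref{J} is bounded on $\U$, and we write $J^*:=\inf_{\U}J$.

For $\bar u\in\U$ and $\bar m:=m^{\bar u}$, the adjoint equation of \cite{CT} reads
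\begin{equation}\label{adjoint}
\left\{\begin{aligned}
dp&=-\{H(t,\bar m,q,\bar u)+\bar\pi(t)\cdot\kappa(x(t))\}\,dt+q\,dM,\\
p(T)&=-h(\bar m(T))+\bar\pi(T)\cdot\kappa(x(T)),
\end{aligned}\right.
\end{equation}
where
\begin{equation}\label{price}
\bar\pi(t)=E[L^{\bar u}(t)H_y(t,\bar m,q,\bar u)]\ \ (t<T),\qquad \bar\pi(T)=-E[L^{\bar u}(T)h_y(\bar m(T))].
\end{equation}
We call $\bar u$ an \emph{extremal}, with \emph{field} $\bar\theta:=(\bar m,\bar\pi)\in\HH^2$, if
\begin{equation}\label{Hmax}
H(t,\bar m(t),q(t),\bar u(t))=\max_{v\in U}H(t,\bar m(t),q(t),v),\qquad dt\otimes P\text{-a.e.}
\end{equation}
Since $L^{\bar u}>0$, this is the maximum condition of \cite{CT}.

We now freeze the mean field. For $(m,Y)\in\HH\times\LL$, let $(p,q)$ solve
\begin{equation}\label{frozen}
dp=-H^*(t,m(t),q)\,dt+q\,dM,\qquad p(T)=Y-h(m(T)),
\end{equation}
and put
\[
\Lambda(m,Y):=E[p(0)],\qquad u^{m,Y}(t):=\hat u(t,m(t),q(t)),\qquad D(m,Y):=L^{m,u^{m,Y}}(T).
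\]
Let $\Pi(m,Y)\in\HH$ be given by \eqref{price}, with $(\bar m,\bar u,L^{\bar u})$ replaced by $(m,u^{m,Y},L^{m,u^{m,Y}})$. For $\theta=(m,\pi)\in\HH^2$ we set $u^\theta:=u^{m,\K^*\pi}$, and define the \emph{response map} and its potential by
\[
\Gamma(\theta)=(\Gamma_1(\theta),\Gamma_2(\theta)):=\big(\K D(m,\K^*\pi),\,\Pi(m,\K^*\pi)\big),\qquad S(\theta):=\Lambda(m,\K^*\pi)-\la m,\pi\ra .
\]
When $Y=\K^*\pi$, subtracting $\int_0^t\pi\cdot\kappa(x)\,dr$ from $p(t)$ puts \eqref{frozen} in the form \eqref{adjoint}, with $H^*$ in place of $H$ and the same $q$. Evaluating $\Gamma$ thus amounts to solving one control problem without mean-field coupling.

\begin{proposition}\label{response}
Assume \textup{(A1)--(A3)}.
\begin{itemize}
\item[(a)] $\Lambda$ is $C^1$ and convex in $Y$, with $\nabla_Y\Lambda=D$ and $\nabla_m\Lambda=\Pi$. Moreover $\|D\|\le C$ and $|\Lambda|+\|\Pi\|\le C(1+\|Y\|)$.
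\item[(b)] For all $u\in\U$ and $Y\in\LL$,
\[
\Lambda(m^u,Y)-\la L^u(T),Y\ra\ge-J(u).
\]
Equality holds if and only if $u$ maximizes $H(t,m^u,q,\cdot)$ a.e., where $q$ comes from \eqref{frozen} with data $(m^u,Y)$.
\item[(c)] $\Gamma_1$ has relatively compact range. If $m_n\to m$ in norm and $\pi_n\to\pi$ weakly, then $\Gamma(\theta_n)\to\Gamma(\theta)$ in norm and $S(\theta_n)\to S(\theta)$. There is an equivalent norm $\|\cdot\|_*$ on $\HH$ such that
\begin{equation}\label{half}
\|\Gamma_2(m,\pi)\|_*\le C+\tfrac12\|\pi\|_* .
\end{equation}
\item[(d)] The system \eqref{adjoint}--\eqref{price} has a unique solution for every $\bar u\in\U$.
\item[(e)] If $m=\Gamma_1(\theta)$, then $m^{u^\theta}=m$ and $J(u^\theta)=-S(\theta)$. The field $\bar\theta$ of an extremal $\bar u$ satisfies $\Gamma(\bar\theta)=\bar\theta$ and $J(\bar u)=-S(\bar\theta)$. Conversely, if $\Gamma(\theta)=\theta$, then every $u$ with $m^u=m$ and $J(u)=-S(\theta)$ is an extremal with field $\theta$.
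\end{itemize}
\end{proposition}

\begin{proof}
(a) and (b). For $n\in\HH$, $v\in\U$ and $\tilde Y\in\LL$, let
\[
R(n,v,\tilde Y):=E\Big[L^{n,v}(T)\big(\tilde Y-h(n(T))\big)-\int_0^TL^{n,v}f(t,n,v)\,dt\Big].
\]
Let $(p,q)$ solve \eqref{frozen}. Integration by parts in $L^{n,v}p$, whose factors are square integrable, gives
\begin{equation}\label{identity}
\begin{split}
R(n,v,\tilde Y)-\Lambda(m,Y)={}&E\big[L^{n,v}(T)\{\tilde Y-Y-h(n(T))+h(m(T))\}\big]\\
&+E\int_0^TL^{n,v}\{H(t,n,q,v)-H^*(t,m,q)\}\,dt .
\end{split}
\end{equation}
With $(n,\tilde Y)=(m,Y)$, this shows that $\Lambda(m,Y)=\max_vR(m,v,Y)$, attained at $u^{m,Y}$. Convexity and the bound on $\Lambda$ follow. So does (b), since $R(m^u,u,Y)=\la L^u(T),Y\ra-J(u)$ and $L^u>0$. The bound on $D$ was noted above. The bound on $\Pi$ follows from \eqref{bsde-est} and
\begin{equation}\label{Pi-bound}
|\Pi(t)|^2\le C\big(1+E\|q(t)\|_g^2\big)\quad(t<T),\qquad |\Pi(T)|\le C .
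\end{equation}

Let $(m_n,Y_n)\to(m,Y)$, and write $u_n:=u^{m_n,Y_n}$ and $u:=u^{m,Y}$. We have $|H|+|H_y|\le C(\|z\|_g+\Xi)$. Dominated convergence and \eqref{bsde-est} give $E\int_0^T\|q_n-q\|_g^2dt\to0$, so $u_n\to u$ in measure by (A3). Then $L^{m_n,u_n}(t)\to L^{m,u}(t)$ in $\LL$, uniformly in $t$, by \eqref{L-est}. Also $H_y(t,m_n,q_n,u_n)\to H_y(t,m,q,u)$ in $L^2(dt\otimes P)$. Hence $D$ and $\Pi$ are continuous.

By \eqref{identity}, the quantity
\begin{multline*}
E\big[L^{m_n,v}(T)\{Y_n-Y-h(m_n(T))+h(m(T))\}\big]\\
+E\int_0^TL^{m_n,v}\{H(t,m_n,q,v)-H(t,m,q,v)\}\,dt
\end{multline*}
bounds $\Lambda(m_n,Y_n)-\Lambda(m,Y)$ from below when $v=u$, and from above when $v=u_n$. Write the increments of $H$ and $h$ as integrals of $H_y$ and $h_y$ along the segment from $m$ to $m_n$. The same convergence argument shows that both bounds equal
\[
\la D(m,Y),Y_n-Y\ra+\la\Pi(m,Y),m_n-m\ra+o(\|Y_n-Y\|+\|m_n-m\|).
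\]
This proves (a).

(c) The first two claims follow from (a) and the compactness of $\K$ and $\K^*$. Let $Y=\K^*\pi$ and fix $t$. On $[t,T]$, the pair $(p-\int_0^t\pi\cdot\kappa(x)\,dr,\,q)$ solves the BSDE with driver $H^*$ and terminal value $\int_{[t,T]}\pi\cdot\kappa(x)\,d\nu-h(m(T))$. By \eqref{bsde-est} and \eqref{Pi-bound},
\[
\int_t^T|\Gamma_2(\theta)(r)|^2dr\le C_1\Big[1+|\pi(T)|^2+\Big(\int_t^T|\pi(r)|\,dr\Big)^2\Big].
\]
Put $\|\pi\|_\beta^2:=\int_0^Te^{\beta t}|\pi|^2dt$ and integrate this inequality against $\delta_0(dt)+\beta e^{\beta t}dt$. The Cauchy--Schwarz inequality and Young's convolution inequality give
\[
\|\Gamma_2(\theta)\|_\beta^2\le C_1e^{\beta T}(1+|\pi(T)|^2)+5C_1\beta^{-1}\|\pi\|_\beta^2 .
\]
Choose $\beta=20C_1$ and $\|\pi\|_*^2:=\|\pi\|_\beta^2+4C_1e^{\beta T}|\pi(T)|^2$. Since $\Gamma_2(\theta)(T)$ is bounded, we get \eqref{half}.

(d) Solving \eqref{adjoint} for a given $\bar\pi$ and evaluating the right side of \eqref{price} defines an affine map of $\HH$. Its linear part corresponds to $f=h=0$. The estimate in (c) applies to it with no constant term, so the map is a contraction.

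(e) If $m=\Gamma_1(\theta)$, then $m=\K L^{m,u^\theta}(T)$. So $m=m^{u^\theta}$, and (b) gives $J(u^\theta)=-S(\theta)$.

Next, an increment of $H^*$ in $(y,z)$ lies between the increments of $H(t,\cdot,\cdot,v)$ for the two endpoint values of $\hat u$. By (A1)--(A3), $H^*$ is therefore differentiable. For any maximizer $v$ at $(y,z)$, the function $H(t,\cdot,\cdot,v)$ touches $H^*$ from below at that point. Hence all maximizers have the same $\ell$ and the same $H_y$.

If $\bar u$ is an extremal, its adjoint $q$ also comes from \eqref{frozen} with data $(\bar m,\K^*\bar\pi)$. Both $\bar u$ and $u^{\bar\theta}$ are maximizers, so they have the same density and the same $H_y$. Thus $\Gamma(\bar\theta)=\bar\theta$, and $J(\bar u)=-S(\bar\theta)$ by (b). In the converse statement, $u$ is a maximizer by (b). The same comparison with $u^\theta$ turns $\pi=\Gamma_2(\theta)$ into \eqref{price}.
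\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] Assumption (A3) holds if $U$ is compact and the maximizer is unique. This is the case when $U$ is also convex, $\ell$ is affine in $v$ and $f$ is strictly convex in $v$.
\item[(ii)] Part (d) allows an unbounded $\kappa$ together with mean-field intensities. This relaxes one of the three boundedness conditions discussed in \cite[Remark 3.2(iii)]{CT}. We keep those on $\ell$ and $\ell_y$.
\end{itemize}
\end{remark}

Let $\bar u$ be an extremal with field $\bar\theta$. A \emph{profile} of $\bar u$ is a bounded $C^2$ function $\theta=(m,\pi):[0,\infty)\to\HH^2$ such that
\begin{equation}\label{profile}
\theta-\theta''=\Gamma(\theta),\qquad\theta(0)=\bar\theta .
\end{equation}
By (R2), profiles are the bounded continuous solutions of
\begin{equation}\label{profile-int}
\theta=\bar\theta+\Rr\big(\Gamma(\theta)-\bar\theta\big).
\end{equation}
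We set $\Flux(\theta):=\la m'(0),\pi'(0)\ra$. Since $\nabla_mS=\Gamma_2-\pi$ and $\nabla_\pi S=\Gamma_1-m$, differentiation shows that every profile obeys the conservation law
\begin{equation}\label{conservation}
S(\theta(s))+\la m'(s),\pi'(s)\ra=-J(\bar u)+\Flux(\theta),\qquad s\ge0 .
\end{equation}

\begin{theorem}[Sufficient optimality conditions]\label{sufficient}
Assume \textup{(A1)--(A3)}. Every extremal $\bar u$ has a profile $\theta$ such that
\[
J(\bar u)-J^*\le\Flux(\theta).
\]
In particular, $\bar u$ is optimal if
\begin{equation}\label{flux}
\Flux(\theta)\le0\quad\text{for every profile $\theta$ of $\bar u$.}
\end{equation}
\end{theorem}

\begin{proof}
Fix $\e\in(0,1)$ and let $\rho:=\e^2$. The constants below do not depend on $\e$. Put
\[
\bar Z:=L^{\bar u}(T),\qquad \bar Y:=\K^*\bar\pi,\qquad F(Z,Y):=\Lambda(\K Z,Y)-\la Z,Y\ra,
\]
so that $F(\bar Z,\bar Y)=S(\bar\theta)=-J(\bar u)$.

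\medskip\noindent\emph{Step 1: a max-min problem.}
Let $V$ be the Hilbert space of locally absolutely continuous $a:[0,\infty)\to\LL$ with $a(0)=0$ and $\|a\|_V^2:=\int(\|a\|^2+\|a'\|^2)\,d\mu_\rho<\infty$. For $a,b\in V$, define the functions of $s$
\[
W:=F(\bar Z+a,\bar Y+b)+\tfrac\e2\|b\|^2,\qquad K:=\la a',b'\ra-\tfrac\e2\|b'\|^2,
\]
and set $\A(a,b):=\int(W-K)\,d\mu_\rho$. This has the form of Lemma \ref{maxmin}, with
\[
\N(a,b)=\int\big\{\Lambda(\bar m+\K a,\bar Y+b)-\la\bar Z+a,\bar Y\ra-\la\bar Z,b\ra\big\}\,d\mu_\rho .
\]
By Proposition \ref{response}(a), the integrand has a continuous gradient of linear growth, so $\N$ is $C^1$. The same statement gives the convexity and the two bounds required in the lemma. If $a_n\to a$ weakly in $V$, then $\K a_n(s)\to\K a(s)$ in norm for each $s$, and $\N(a_n,b)\to\N(a,b)$ by dominated convergence. Hence $\A$ has a critical point $(a,b)$ with value $\sup\inf\A$.

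To bound this value, take $u\in\U$ and test with $\tilde a(s):=\min(s,1)(L^u(T)-\bar Z)$ and an arbitrary $\tilde b\in V$. For $s>1$, Proposition \ref{response}(b) gives $W-K\ge-J(u)$. For $s<1$,
\[
W-K\ge-C(1+\|\tilde b\|+\|\tilde b'\|)+\tfrac\e2(\|\tilde b\|^2+\|\tilde b'\|^2)\ge-C/\e ,
\]
with $C$ independent of $u$. Since $\mu_\rho([0,1])\le\e^2$ and $J$ is bounded,
\begin{equation}\label{value}
\A(a,b)\ge-J^*-C\e .
\end{equation}

\medskip\noindent\emph{Step 2: the value is read at the boundary.}
Let $D$ and $\Pi$ be evaluated at $(\bar m+\K a(s),\bar Y+b(s))$. They are continuous in $s$ and belong to $L^2(\mu_\rho)$. The critical point equations are the weak form of
\begin{equation}\label{EL}
(1-\partial_s^2+\rho\partial_s)(a-\e b)=D-\bar Z,\qquad
(1-\partial_s^2+\rho\partial_s)\,b=\K^*(\Pi-\bar\pi).
\end{equation}
Hence $a$ and $b$ are $C^2$. In terms of the gradient of $W$ with respect to $(a(s),b(s))$, these equations read
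\[
(a-\e b)''=\rho(a-\e b)'-\nabla_bW,\qquad b''=\rho b'-\nabla_aW .
\]
It follows that $K'=\la(a-\e b)'',b'\ra+\la a',b''\ra=2\rho K-W'$, that is,
\[
\big(e^{-\rho s}(W+K)\big)'=-\rho e^{-\rho s}(W-K).
\]
Both $W$ and $K$ are $\mu_\rho$-integrable, so $e^{-\rho s}(W+K)\to0$ along a sequence $s\to\infty$. Integrating gives $W(0)+K(0)=\A(a,b)$. As $W(0)=-J(\bar u)$, \eqref{value} yields
\begin{equation}\label{eps-flux}
\la a'(0),b'(0)\ra\ge K(0)\ge J(\bar u)-J^*-C\e .
\end{equation}

\medskip\noindent\emph{Step 3: uniform bounds.}
Define $\theta_\e=(m_\e,\pi_\e)$ by $m_\e:=\bar m+\K a$ and $\pi_\e:=\bar\pi+\Rr_\rho(\Pi-\bar\pi)$. By \eqref{EL} and (R2), $\bar Y+b=\K^*\pi_\e$. Therefore $(\K D,\Pi)=\Gamma(\theta_\e)$, and
\begin{equation}\label{eps-profile}
\theta_\e=\bar\theta+\Rr_\rho\big(\Gamma(\theta_\e)-\bar\theta\big)+\e\big(\K\K^*(\pi_\e-\bar\pi),\,0\big).
\end{equation}
Moreover $\la a'(0),b'(0)\ra=\la m_\e'(0),\pi_\e'(0)\ra$.

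The continuous function $r:=\|\pi_\e\|_*$ belongs to $L^2(\mu_\rho)$, and $r\le C+\frac12\Rr_\rho r$ by \eqref{half}. Iteration gives $r\le2C+2^{-n}\Rr_\rho^nr$, so $r\le2C$ by (R1). Thus $\Gamma(\theta_\e)$ is bounded uniformly in $s$ and $\e$. By \eqref{eps-profile} and (R2), so are $\theta_\e$ and $\theta_\e'$. Finally, $m_\e(s)$ lies within $C\e$ of the closed convex hull of the range of $\Gamma_1$, which is compact.

\medskip\noindent\emph{Step 4: the limit.}
By Step 3 and a diagonal argument, there are a sequence $\e\to0$ and a bounded Lipschitz function $\theta=(m,\pi)$ such that, for every $s$, $m_\e(s)\to m(s)$ in norm and $\pi_\e(s)\to\pi(s)$ weakly. Proposition \ref{response}(c) gives $\Gamma(\theta_\e(s))\to\Gamma(\theta(s))$ in norm. Dominated convergence in \eqref{eps-profile} shows that $\theta$ solves \eqref{profile-int}. Dominated convergence in the formula for the derivative in (R2) shows that $\theta_\e'(0)\to\theta'(0)$ in norm. Passing to the limit in \eqref{eps-flux} proves the theorem.
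\end{proof}

Here are two ways of checking \eqref{flux} which use no order structure.

\begin{corollary}\label{tests}
Assume \textup{(A1)--(A3)} and let $\bar u$ be an extremal with field $\bar\theta$. In each of the following cases \eqref{flux} holds, and hence $\bar u$ is optimal.
\begin{itemize}
\item[(i)] There are a continuous norm $|\cdot|_\circ$ on $\HH^2$ and a continuous nondecreasing function $\varphi$ such that
\[
|\Gamma(\theta)-\bar\theta|_\circ\le\varphi(|\theta-\bar\theta|_\circ)\ \text{ for all }\theta,\qquad
\int_0^r\varphi(z)\,dz\le\frac{r^2}2\ \text{ for all }r\ge0 .
\]
\item[(ii)] The function $\ell$ does not depend on $y$, $f=f_0(t,x,v)+\Phi(t,y)$ and $h=h_0(x(T))+\Phi(T,y)$, where $\Phi$ is deterministic and convex in $y$ on a closed convex set which contains the values of all the flows $\Gamma_1(\theta)$.
\end{itemize}
\end{corollary}

In (i), $\varphi(r)$ may exceed $r$, so $\Gamma$ need not be a contraction. Optimality in case (ii) is well known. We include it to show that \eqref{flux} covers it.

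\begin{proof}
Let $\theta$ be a profile.

(i) The bounded function $r(s):=|\theta(s)-\bar\theta|_\circ$ satisfies $r\le\Rr\varphi(r)$. Truncating $\varphi$ at the level $c:=\varphi(\sup r)$ preserves this inequality and the integral condition. Put $w_0\equiv c$ and $w_{n+1}:=\Rr\varphi(w_n)$. These functions decrease in $n$ and dominate $r$. By (R3) they are nondecreasing in $s$. Their limit satisfies $w=\Rr\varphi(w)$, so $w-w''=\varphi(w)$, $w(0)=0$ and $w'(\infty)=0$. Multiplying by $w'$ and integrating,
\[
\tfrac12w'(0)^2=\int_0^{w(\infty)}(\varphi(z)-z)\,dz\le0 .
\]
Since $w'(0)=\int_0^\infty e^{-s}\varphi(w(s))\,ds$, we get $\varphi(w)\equiv0$. Hence $w\equiv0$ and $\theta\equiv\bar\theta$.

(ii) We may normalize $\Phi(t,0)=0$, so that $\Phi$ and $\Phi_y$ are bounded. Then
\[
\Lambda(m,\K^*\pi)=\Lambda_0(\pi)-\int\Phi(t,m)\,d\nu,\qquad \Gamma(\theta)=(\nabla\Lambda_0(\pi),-\Phi_y(\cdot,m)),
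\]
with $\Lambda_0$ convex. By \eqref{profile-int}, each $m(s)$ takes its values in the set where $\Phi$ is convex. Put $a:=m-\bar m$, $b:=\pi-\bar\pi$ and $\Delta(\pi):=\Lambda_0(\pi)-\Lambda_0(\bar\pi)-\la\bar m,b\ra\ge0$. By convexity of $\Lambda_0$ and $\Phi$,
\[
\big(\la a,b'\ra-\la a',b\ra\big)'=\la\Gamma_1-\bar m,b\ra-\la a,\Gamma_2-\bar\pi\ra\ge\Delta(\pi).
\]
The bracket on the left is bounded, so $\int_0^\infty\Delta(\pi(s))\,ds<\infty$.

At a zero of $\Delta$, its gradient $\Gamma_1-\bar m$ vanishes. By Proposition \ref{response}(c) and weak compactness of balls, for each $\e>0$ there is $C_\e$ with $\|\Gamma_1-\bar m\|\le\e+C_\e\Delta$ along the profile. Then (R3) gives $a(s)\to0$ and $a'(s)\to0$. Along a sequence $s\to\infty$ with $\Delta(\pi(s))\to0$,
\[
S(\theta)-S(\bar\theta)=\Delta(\pi)-\la a,\pi\ra-\int\{\Phi(t,m)-\Phi(t,\bar m)\}\,d\nu\longrightarrow0 .
\]
By \eqref{conservation}, $\Flux(\theta)=0$.
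\end{proof}

We turn to necessity. That of \eqref{Hmax} is stated without proof in \cite[Theorem 3.4]{CT}. We need it below, so we prove it under our assumptions.

\begin{proposition}\label{necessary}
Assume \textup{(A1)--(A3)}. Every optimal control is an extremal.
\end{proposition}

\begin{proof}
Let $\bar u$ be optimal and $\bar m:=m^{\bar u}$. Apply Lemma \ref{maxmin} with $V=\LL$ and
\[
\N(Z,Y)=\Lambda(\K Z,Y)-\tfrac12\|\K Z-\bar m\|^2.
\]
Testing with $Z=L^{\bar u}(T)$ shows that the critical value is at least $-J^*$. At the critical point $(Z,Y)$, put $m_\e:=\K Z$ and $\pi_\e:=\Pi(m_\e,Y)-(m_\e-\bar m)$. The critical point equations are $Y=\K^*\pi_\e$ and $Z=D(m_\e,Y)+\e Y$. Hence $\theta_\e=(m_\e,\pi_\e)$ satisfies
\[
m_\e=\Gamma_1(\theta_\e)+\e\K\K^*\pi_\e,\qquad \pi_\e=\Gamma_2(\theta_\e)-(m_\e-\bar m).
\]
By \eqref{half}, $\|\pi_\e\|_*\le C+(\frac12+C\e)\|\pi_\e\|_*$, so $\pi_\e$ stays bounded as $\e\to0$. Proposition \ref{response}(c) yields a limit point $\theta=(m,\pi)$ with
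\[
m=\Gamma_1(\theta),\qquad\pi=\Gamma_2(\theta)-(m-\bar m),\qquad S(\theta)-\tfrac12\|m-\bar m\|^2\ge-J^* .
\]
By Proposition \ref{response}(e), $S(\theta)=-J(u^\theta)\le-J^*$. Therefore $m=\bar m$, $\Gamma(\theta)=\theta$ and $J(\bar u)=-S(\theta)$. The last assertion of Proposition \ref{response}(e) applies to $\bar u$.
\end{proof}

We call the problem \emph{attractive} if there is an order interval $\Theta=[\vartheta^-,\vartheta^+]\subset\HH^2$ such that
\begin{itemize}
\item[(M1)] $\Gamma$ is nondecreasing on $\Theta$ and maps $\Theta$ into itself;
\item[(M2)] $\Theta$ contains every bounded set $B\subset\HH^2$ with $B\subset\overline{\operatorname{conv}}\,\Gamma(B)$.
\end{itemize}
Condition (M2) is an a priori bound. It holds if $\Gamma$ takes all its values in $\Theta$. Both conditions are verified from the coefficients in Section 4.

\begin{theorem}[Necessary and sufficient optimality conditions]\label{exact}
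Assume \textup{(A1)--(A3)} and that the problem is attractive. Then a control is optimal if and only if it is an extremal and satisfies \eqref{flux}.

More precisely, let $\bar u$ be an extremal with field $\bar\theta$, and define
\[
\theta_0^\pm\equiv\vartheta^\pm,\qquad\theta_{n+1}^\pm:=\bar\theta+\Rr\big(\Gamma(\theta_n^\pm)-\bar\theta\big).
\]
\begin{itemize}
\item[(i)] $\theta_n^+$ decreases to the greatest profile $\theta^+$, and $\theta_n^-$ increases to the least profile $\theta^-$. The numbers $\Flux(\theta_n^\pm)$, $n\ge1$, decrease to $K^\pm:=\Flux(\theta^\pm)\ge0$.
\item[(ii)] The limits $\theta^\pm(\infty)$ exist. They are the fields of extremals $u^\pm$ with $J(u^\pm)=J(\bar u)-K^\pm$.
\item[(iii)] We have
\begin{equation}\label{gap}
\max(K^+,K^-)\le J(\bar u)-J^*\le K^++K^- .
\end{equation}
In particular, $\bar u$ is optimal if and only if $K^+=K^-=0$.
\item[(iv)] If $\bar\theta$ is the least fixed point $\lim_n\Gamma^n(\vartheta^-)$ of $\Gamma$, then $u^+$ is optimal.
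\end{itemize}
\end{theorem}

\begin{proof}
By (M2), all fixed points of $\Gamma$ lie in $\Theta$. A profile satisfies
\[
\theta(s)=e^{-s}\Gamma(\theta(0))+(\Rr\Gamma(\theta))(s),
\]
so by (R1) and (M2) it takes its values in $\Theta$.

(i) By (M1) and (R1), the right side of \eqref{profile-int} is an order preserving map of the continuous $\Theta$-valued functions into themselves. Hence $\theta_n^+$ decreases in $n$ and dominates every profile, including the constant $\bar\theta$. By (R3) and induction, each $\theta_n^+$ is nondecreasing in $s$. The pointwise limit $\theta^+$ solves \eqref{profile-int} by dominated convergence, so it is the greatest profile. Furthermore,
\[
(\theta_{n+1}^+)'(0)=\int_0^\infty e^{-s}\big(\Gamma(\theta_n^+(s))-\bar\theta\big)\,ds
\]
is nonnegative and decreases to $(\theta^+)'(0)$. This gives the assertions on the fluxes. The argument for $\theta^-$ is symmetric.

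(ii) The function $\theta^\pm$ is monotone and order bounded, so it has a limit at infinity. By (R3), this limit is a fixed point of $\Gamma$, and $(\theta^\pm)'(s)\to0$. By Proposition \ref{response}(e), $u^\pm:=u^{\theta^\pm(\infty)}$ is an extremal with cost $-S(\theta^\pm(\infty))$. Now let $s\to\infty$ in \eqref{conservation}.

(iii) The lower bound follows from (ii). Any profile $\theta$ lies between $\theta^-$ and $\theta^+$, and the three agree at $s=0$. Thus
\[
(\theta^-)'(0)\le\theta'(0)\le(\theta^+)'(0),\qquad(\theta^-)'(0)\le0\le(\theta^+)'(0).
\]
Fix a time $t$ and a coordinate, and consider the product of the corresponding entries of $m'(0)$ and $\pi'(0)$. If both are positive, it is at most the same product for $\theta^+$. If both are negative, it is at most the same product for $\theta^-$. Otherwise it is nonpositive. Since the products for $\theta^\pm$ are nonnegative, summing and integrating gives
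\begin{equation}\label{all-flux}
\Flux(\theta)\le K^++K^- .
\end{equation}
Theorem \ref{sufficient} now gives the upper bound in \eqref{gap}.

(iv) By (M1) and continuity, $\Gamma^n(\vartheta^-)$ increases to the least fixed point. If this is $\bar\theta$, then the fixed point $\theta^-(\infty)\le\bar\theta$ equals $\bar\theta$, so $K^-=0$. Hence $J(u^+)=J(\bar u)-K^+\le J^*$.

Finally, an optimal control is an extremal by Proposition \ref{necessary}. It has $K^\pm=0$ by \eqref{gap}, and so it satisfies \eqref{flux} by \eqref{all-flux}. The converse is Theorem \ref{sufficient}.
\end{proof}

\begin{remark}\label{rem-CT}
Theorem 3.3 of \cite{CT} assumes that $U$ is convex and that $(L,y,v)\mapsto L\phi(y,v)$ is concave for $\phi=\ell_{ij},-f,-h$, where $L>0$ is the density variable and $\phi$ is differentiable in $y$ and in $v$. Write $w=(y,v)$, apply concavity to the points $(1,w_0)$ and $(\e,w_1)$, and let $\e\to0$. This gives
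\[
\phi((1-\tau)w_0+\tau w_1)\ge\phi(w_0),\qquad 0\le\tau<1.
\]
Letting $\tau\to1$ and exchanging $w_0$ and $w_1$ shows, one variable at a time, that $\phi$ is constant in $(y,v)$. In that case our continuity assumptions and (A3) hold trivially, and $\Gamma$ is constant. So that theorem is the case $\varphi=0$ of Corollary \ref{tests}(i).
\end{remark}

\section{Examples}

We give three families of attractive problems. Theorem \ref{exact} applies to each of them for every $T$ and all values of the parameters in the stated ranges. In the last two, the mean field enters the intensities.

The controls take values in $[0,\bar v]$ or $[0,\bar v]^2$, and we write
\[
\chi(z):=\max_{0\le v\le\bar v}\big(vz-\tfrac12v^2\big).
\]
The maximizer $\chi_z(z)=\min(z^+,\bar v)$ is continuous and nondecreasing, and this gives (A3) in each example. The coefficients matter only for $y$ in a compact set containing all values of the flows $m^u$. We modify them outside this set so that (A1) and (A2) hold. In the first two examples, $g_{ij}=1$ for allowed transitions and $g_{ij}=0$ for the other $i\ne j$.

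For a frozen $\theta=(m,\pi)$, It\^o's formula gives $q_{ij}(t)=w(t,j)-w(t,i)$, where $w$ solves the Bellman equation
\[
-\dot w(t,i)=\max_v\Big\{\sum_{j\ne i}\lambda_{ij}(m,v)\big(w(t,j)-w(t,i)\big)-f(i,m,v)\Big\}+\pi\cdot\kappa(i),
\]
with $w(T,i)=\pi(T)\cdot\kappa(i)-h(i,m(T))$.

We use two further facts. First, two birth and death chains with the same initial law can be coupled so that the one with larger birth rates and smaller death rates stays above the other. Second, a set $B$ as in (M2) inherits every pointwise bound satisfied by $\Gamma(B)$. Hence a Volterra inequality for $\Gamma$ can be iterated on $B$, starting from a uniform bound, as in Gronwall's lemma.

\subsection*{Example 1. A birth and death chain with a variance cost}
Let $I=\{0,\dots,n\}$, $\kappa(i)=i$ and $U=[0,\bar v]^2$. The nonzero intensities are
\[
\lambda_{i,i+1}=\alpha_i+v_1\quad(i<n),\qquad\lambda_{i,i-1}=\delta_i+v_2\quad(i>0),
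\]
with $\alpha_i,\delta_i>0$. For an arbitrary function $f_0$, consider
\[
J(u)=E^u\int_0^T\big\{\tfrac12|u|^2+f_0(x(t))\big\}dt+\int_0^T\Var^u(x(t))\,dt+\Var^u(x(T)).
\]
The variance contributes the concave term $-y^2$. We always have $0\le\Gamma_1\le n$, and $\Gamma_2=2m$ when $0\le m\le n$. Hence $\Theta=\{0\le m\le n,\ 0\le\pi\le2n\}$ is invariant and satisfies (M2).

Put $A_i(z)=\alpha_iz+\chi(z)$ and $B_i(z)=-\delta_iz+\chi(-z)$, with $A_n=B_0=0$. The differences $z_i=w(t,i+1)-w(t,i)$, $0\le i<n$, solve
\[
-\dot z_i=A_{i+1}(z_{i+1})-A_i(z_i)+B_{i+1}(z_i)-B_i(z_{i-1})+\pi-c_i,\qquad z_i(T)=\pi(T)-2i-1,
\]
where $c_i=f_0(i+1)-f_0(i)+2i+1$. The right side is nondecreasing in $z_{i\pm1}$ and in $\pi$, and does not involve $m$. By the comparison theorem for cooperative systems, $z$ is nondecreasing in $\pi$. So the birth rates $\alpha_i+\chi_z(z_i)$ increase with $\pi$, and the death rates $\delta_i+\chi_z(-z_{i-1})$ decrease. By coupling, $\Gamma_1$ is nondecreasing. This proves (M1).

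\subsection*{Example 2. Mean-field two-state chains: treatment of an epidemic}
Let $I=\{1,\dots,k\}\times\{0,1\}$. The first coordinate is a group label, which is uniformly distributed and never changes. The second is $0$ for an infected individual and $1$ for a healthy one. With $\kappa_a:=k\mathbf 1_{\{(a,1)\}}$, the mean $m_a$ is the healthy fraction of group $a$. In this group, recovery and infection occur at the rates
\[
\alpha_a+v\qquad\text{and}\qquad\delta_a(y):=\eta_a+\sum_b\beta_{ab}(1-y_b),
\]
where $v\in[0,\bar v]$, $\alpha_a,\eta_a>0$ and $\beta_{ab}\ge0$. The running cost is $v+\frac12v^2$, plus $c_a\ge0$ in state $(a,0)$. There is no terminal cost.

Write $z_a=w(t,(a,1))-w(t,(a,0))$ and $n=\Gamma_1(\theta)$. For $0\le m\le1$,
\begin{align*}
-\dot z_a&=c_a+k\pi_a-(\alpha_a+\delta_a(m))z_a-\chi(z_a-1),\qquad z_a(T)=k\pi_a(T),\\
\dot n_a&=(\alpha_a+\chi_z(z_a-1))(1-n_a)-\delta_a(m)n_a,\\
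\Gamma_{2,b}&=\frac1k\sum_a\beta_{ab}\,n_az_a\quad(t<T).
\end{align*}
For every $\theta$ we have $0\le\Gamma_1\le1$ and $\Gamma_2(T)=0$. The expression $(\alpha_a+\delta_a)z+\chi(z-1)$ has the sign of $z$. So, when $0\le m\le1$ and $\pi(T)=0$, the negative and positive parts satisfy
\[
\max_b\Gamma_{2,b}^-(t)\le C\int_t^T\max_a\pi_a^-\,dr,\qquad
\max_b\Gamma_{2,b}^+(t)\le C+C\int_t^T\max_a\pi_a^+\,dr .
\]
It follows that
\[
\Theta=\{0\le m_a\le1,\ \ 0\le\pi_a(t)\le Ce^{C(T-t)}\mathbf 1_{\{t<T\}}\ \text{ for all }a\}
\]
is invariant and satisfies (M2). On $\Theta$ we have $z\ge0$. Scalar comparison then shows that $z$, and next $n$, are nondecreasing in $\theta$. Hence so is $\Gamma_2$, and the problem is attractive.

The maximum condition alone is not sufficient here. Take $k=1$, $\alpha_1=c_1=1$, $\beta_{11}=2$, $\eta_1=1/20$, $\bar v=3$ and $T=20$, with everyone infected initially. Under $u\equiv0$,
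\[
\dot m=(1-m)(1-2m)-\eta_1m,\qquad m(0)=0,
\]
so $m\le\frac12$ and $J(0)\ge10$. The adjoint equation gives $\bar\pi=2mz$ and
\[
-\dot z=1-(3+\eta_1-4m)z,\qquad z(T)=0.
\]
Thus $0\le z\le1$, and $u\equiv0$ is an extremal. Now treat the infected at rate $3$. The infected fraction $j$ satisfies $\frac{d}{dt}j\le\eta_1-2j$, so $\int_0^Tj\,dt\le1$. The cost is therefore at most $1+3+\frac92<10$. So $u\equiv0$ is not optimal, and by \eqref{gap} its fluxes satisfy $K^++K^-\ge\frac32$.

With $k$ non-interacting copies of this group, $\Gamma$ has at least $2^k$ fixed points. Theorem \ref{exact} still tests any one of them with two monotone iterations.

\subsection*{Example 3. A mean-field Schl\"ogl-type model}
We let the mean enter the birth rate, as in \cite[Example 3.2]{CDT}, and take a linear death rate. Let $I=\{0,1,2,\dots\}$, $\kappa(i)=i$, $U=[0,\bar v]$ and
\[
\lambda_{i,i+1}=\alpha+\beta y+v,\qquad\lambda_{i,i-1}=\delta i,\qquad\alpha,\beta,\delta>0 .
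\]
Suppose that $\xi$ has a finite second moment. For a convex Lipschitz reward $r$, such as $r(i)=(i-i_0)^+$, consider
\[
J(u)=E^u\Big[\int_0^T\big\{\tfrac12u^2-r(x(t))\big\}dt-r(x(T))\Big].
\]

Take $g_{i,i+1}=\alpha$ and $g_{i,i-1}=\delta i$. Under $P$, $\sup_tx(t)$ is at most $x(0)$ plus a Poisson variable, which gives (A2). Let $\hat m$ solve $\frac d{dt}\hat m=\alpha+\bar v+\beta\hat m$, $\hat m(0)=E[x(0)]$. In the birth rate, replace $y$ by a smooth function $\psi(y)>-\alpha/\beta$ which is bounded together with its derivative, equals $y$ on $[0,\hat m(T)]$, and is at most $y$ for $y\ge0$. Then (A1) holds, and
\begin{equation}\label{mean-bound}
0\le\Gamma_1(t)\le E[x(0)]+\int_0^t\big(\alpha+\bar v+\beta\psi(m)\big)\,d\tau .
\end{equation}
The same inequality holds under any control. So $0\le m^u\le\hat m$, and the modification does not change $J$.

Put $A(y,z)=(\alpha+\beta\psi(y))z+\chi(z)$ and $r_i=r(i+1)-r(i)$. The differences $z_i=w(t,i+1)-w(t,i)$ must solve
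\[
-\dot z_i=\delta i(z_{i-1}-z_i)-\delta z_i+A(m,z_{i+1})-A(m,z_i)+r_i+\pi,\qquad z_i(T)=r_i+\pi(T).
\]
Let $Q_t$ be the semigroup of the pure death chain with rates $\delta i$, and fix $b\ge\delta+\sup A_z$. The system can be written as
\begin{gather*}
z(t)=e^{-b(T-t)}Q_{T-t}z(T)+\int_t^Te^{-b(\tau-t)}Q_{\tau-t}\Psi(\theta(\tau),z(\tau))\,d\tau,\\
\Psi_i(\theta,z):=A(m,z_{i+1})+(b-\delta)z_i-A(m,z_i)+r_i+\pi .
\end{gather*}
Picard iteration from $z=0$ converges in the space of bounded sequences, and Gronwall's lemma gives
\begin{equation}\label{z-bound}
\sup_i|z_i(t)|\le C\Big(1+\int_{[t,T]}|\pi|\,d\nu\Big).
\end{equation}
The corresponding $w$ has linear growth, so it gives the square integrable solution of the frozen BSDE.

Both $Q_t$ and $\Psi(\theta,\cdot)$ preserve order and map nondecreasing sequences to nondecreasing sequences. For $\Psi$ this uses the convexity of $r$. The dependence of $\Psi_i$ on $\theta$ is through $\beta\psi(m)(z_{i+1}-z_i)+\pi$. On nondecreasing sequences, and for $0\le m\le\hat m$, this term is nondecreasing in $\theta$. By induction along the Picard iteration, $z_i(t)$ is nondecreasing in $i$ and in such $\theta$.

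The birth rates $\alpha+\beta m+\chi_z(z_i)$ therefore increase with $\theta$. Let $E^\theta$ denote expectation for the chain with these rates. For $0\le m\le\hat m$,
\[
\Gamma_1(t)=E^\theta[x(t)],\qquad\Gamma_2(t)=\beta E^\theta[z_{x(t)}(t)]\,\mathbf 1_{\{t<T\}},
\]
and by coupling both are nondecreasing in $\theta$. Finally, \eqref{mean-bound} and \eqref{z-bound} show that, for a suitable $C$,
\[
\Theta=\{0\le m\le\hat m,\ \ |\pi(t)|\le Ce^{C(T-t)}\mathbf 1_{\{t<T\}}\}
\]
is invariant and satisfies (M2). Thus Theorem \ref{exact} characterizes the optimal controls of this model, in which $\kappa$ and the intensities are unbounded.

\end{document}
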